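\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the linear rates of first-order algorithms for
cocoercive equations and smooth convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brice\~no-Arias and Pustelnik gave contraction constants and optimal
step-sizes for the explicit, forward-backward, Peaceman-Rachford, and
Douglas-Rachford algorithms applied to two cocoercive operators, one of
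them strongly monotone, together with smaller constants for gradients of
convex functions. We give a short, self-contained proof of all these
results. Writing the explicit step as a convex combination of two simpler
steps yields its rate in both settings. The Douglas-Rachford rate follows
from one identity and the Cauchy-Schwarz inequality, without averaged
operators. The refinements for gradients follow by factoring a difference
of squares, without conjugate functions. For cocoercive equations, the
argument also gives the exact worst-case rate of the explicit algorithm,
which is strictly below the published one.
\end{abstract}

\noindent\textbf{Keywords:} Splitting algorithms, linear convergence,
cocoercive operators, strong monotonicity, smooth convex optimization.

\section{Introduction}

Many variational models in signal and image processing ask for a
minimizer of $f+g$, where $f$ and $g$ are convex functions on a real
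Hilbert space $\HH$. For smooth functions, this is an instance of the
equation
\begin{equation}\label{e:eq}
\cA x+\cB x=0,
\end{equation}
with $\cA$ and $\cB$ cocoercive. Either operator can be evaluated
explicitly or through its resolvent. One may therefore choose among the
explicit algorithm (EA), forward-backward splitting (FBS),
Peaceman-Rachford splitting (PRS), and Douglas-Rachford splitting (DRS).

When $\cA$ is strongly monotone, Brice\~no-Arias and Pustelnik \cite{BP}
compare these methods through their linear rates. Their main result has
two parts. The first \cite[Proposition~3]{BP} gives a contraction constant
for each method, and the step-size minimizing it. The second
\cite[Proposition~5]{BP} does the same, with better constants, for
$\cA=\nabla f$ and $\cB=\nabla g$. Their proof treats EA by a different
computation in each setting, and it imports the constants of PRS and DRS
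from Giselsson \cite{Gis} and from Giselsson and Boyd \cite{GB}.

\medskip
\noindent\textbf{Contributions} -- We prove both parts in full: in every
Hilbert space, for all the stated step-sizes, and for both orders of the
operators. Beyond elementary calculus and Hilbert space geometry, we use
only the Banach-Picard theorem, to see that resolvents exist. In
particular, the Baillon-Haddad theorem is proved along the way. The
simplification comes from three observations.
\begin{enumerate}
\item An explicit step for $\cA+\cB$ is a convex combination of an
explicit step for $\cA$ and a nonexpansive explicit step for $\cB$. Thus
EA needs no estimate of its own, in either setting.
\item A difference of two outputs of DRS is a sum of two vectors. Strong
monotonicity of $\cA$ controls the first and cocoercivity of $\cB$
controls the second, so the Cauchy-Schwarz inequality gives the rate.
\item For gradients, cocoercivity and the constants of FBS and PRS are
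the same inequality, written for three different intervals.
\end{enumerate}
The first observation also sharpens the constant of EA
(Remark~\ref{r:sharp}).

\medskip
\noindent\textbf{Outline} -- Section~\ref{s:pre} contains two classical
lemmas with their proofs, the algorithms, and a review of earlier
arguments. The two parts of the theorem are stated and discussed in
Sections~\ref{s:coco} and~\ref{s:opt}, where we also recover the
efficiency regions of \cite{BP}. They are proved in Sections~\ref{s:p1}
and~\ref{s:p2}.

\section{Preliminaries, algorithms, and state-of-the-art}\label{s:pre}

\subsection{Monotone operators}

An \emph{increment} of $\cM\colon\HH\to\HH$ is a pair
$(u,a)=(x-y,\cM x-\cM y)$ with $x,y\in\HH$. The operator $\cM$ is
$\omega$-Lipschitz continuous, $\eta$-cocoercive, or $\mu$-strongly
monotone if all its increments satisfy, respectively,
\[
\|a\|\le\omega\|u\|,\qquad
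\scal{u}{a}\ge\eta\|a\|^2,\qquad\text{or}\qquad
\scal{u}{a}\ge\mu\|u\|^2.
\]
We allow $\mu=0$, and nonexpansive means $1$-Lipschitz continuous. For
$\tau>0$, the explicit step, the resolvent, and the reflection of $\cM$ are
\[
G_{\tau\cM}=\Id-\tau\cM,\qquad
J_{\tau\cM}=(\Id+\tau\cM)^{-1},\qquad
R_{\tau\cM}=2J_{\tau\cM}-\Id.
\]
As $(u,a)$ runs over the increments of $\cM$, their increments are,
respectively,
\begin{equation}\label{e:inc}
(u,\,u-\tau a),\qquad (u+\tau a,\,u),\qquad (u+\tau a,\,u-\tau a).
\end{equation}

The next lemma is known: see \cite{RHY} for item~1,
\cite[Proposition~23.13]{BC} for item~2, and \cite[Theorem~7.2]{Gis} for
item~3. Our proof of item~3 is that of Moursi and Vandenberghe
\cite[Proposition~2.1(iv)]{MV}, written without matrices.

\begin{lemma}\label{l:one}
Let $\cM$ be $\eta$-cocoercive and $\mu$-strongly monotone, where $\eta>0$
and $0\le\mu\le\eta^{-1}$, and let $\tau>0$.
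\begin{enumerate}
\item If $\tau\le2\eta$, then $G_{\tau\cM}$ is
$\sqrt{1-\tau\mu(2-\tau/\eta)}$-Lipschitz continuous.
\item $J_{\tau\cM}\colon\HH\to\HH$ is well defined and
$(1+\tau\mu)^{-1}$-Lipschitz continuous.
\item $R_{\tau\cM}$ is
$\sqrt{\frac{\eta-2\tau\mu\eta+\tau^2\mu}{\eta+2\tau\mu\eta+\tau^2\mu}}$-Lipschitz
continuous.
\end{enumerate}
For $\mu=0$, all three constants equal $1$.
\end{lemma}

\begin{proof}
Let $(u,a)$ be an increment of $\cM$, and set $p=u+\tau a$ and
$q=u-\tau a$.

1: We have $\|q\|^2\le\|u\|^2-\tau(2-\tau/\eta)\scal{u}{a}
\le\big(1-\tau\mu(2-\tau/\eta)\big)\|u\|^2$.

2: The equation $x+\tau\cM x=z$ can be written
$x=(2\eta z+\tau G_{2\eta\cM}x)/(2\eta+\tau)$. By item~1 the right-hand
side is a strict contraction in $x$, so there is exactly one solution.
Moreover, $(1+\tau\mu)\|u\|^2\le\scal{u}{p}\le\|u\|\|p\|$.

3: The hypotheses give
$\mu\eta(\|u\|^2+\tau^2\|a\|^2)\le(\eta+\tau^2\mu)\scal{u}{a}$.
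Multiplied by $4\tau$, this reads
$2\tau\mu\eta(\|p\|^2+\|q\|^2)\le(\eta+\tau^2\mu)(\|p\|^2-\|q\|^2)$,
which is the claim.
\end{proof}

\subsection{Gradients}

We need a single property of gradients. It is classical: the case
$\lambda=0$ is the Baillon-Haddad theorem \cite{BH}, and the case
$\lambda>0$ is \cite[Theorem~2.1.12]{Nes}, which is read as a sector
condition in \cite{LRP}. The proof adapts the usual comparison of upper
and lower bounds at an auxiliary point \cite[Theorem~2.1.5]{Nes}, and it
covers every $\lambda$ at once.

\begin{lemma}\label{l:grad}
Let $h\colon\HH\to\RR$ have a continuous gradient and let
$\lambda\le\Lambda$ be real numbers. If every increment $(u,a)$ of
$\nabla h$ satisfies $\lambda\|u\|^2\le\scal{u}{a}\le\Lambda\|u\|^2$, then
every increment satisfies
\[
\scal{a-\lambda u}{a-\Lambda u}\le0.
\]
\end{lemma}

\begin{proof}
We may assume $\lambda<\Lambda$, since the remaining case follows by
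letting $\Lambda\downarrow\lambda$. Integrating the hypothesis along a
segment gives, for all $p,d\in\HH$,
\[
\tfrac{\lambda}{2}\|d\|^2\le h(p+d)-h(p)-\scal{\nabla h(p)}{d}
\le\tfrac{\Lambda}{2}\|d\|^2.
\]
Let $(u,a)=(x-y,\nabla h(x)-\nabla h(y))$. Set
$d=(a-\lambda u)/(\Lambda-\lambda)$ and
$e=(\Lambda u-a)/(\Lambda-\lambda)$, so that $u=d+e$ and
$a=\Lambda d+\lambda e$. Then
\begin{align*}
h(y)+\scal{\nabla h(y)}{e}+\tfrac{\lambda}{2}\|e\|^2
&\le h(y+e)=h(x-d)\le
h(x)-\scal{\nabla h(x)}{d}+\tfrac{\Lambda}{2}\|d\|^2,\\
h(x)-\scal{\nabla h(x)}{e}+\tfrac{\lambda}{2}\|e\|^2
&\le h(x-e)=h(y+d)\le
h(y)+\scal{\nabla h(y)}{d}+\tfrac{\Lambda}{2}\|d\|^2.
\end{align*}
Adding the two lines gives
$0\le\scal{a-\lambda e}{e}-\scal{a-\Lambda d}{d}
=(\Lambda-\lambda)\scal{d}{e}$, which is the claim.
\end{proof}

\subsection{Algorithms}

Each method iterates $x_{k+1}=\Phi x_k$. In the notation of \cite{BP},
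$\Phi$ is one of
\begin{align*}
\text{EA:}\quad & G_{\tau(\cA+\cB)}, &
\text{FBS:}\quad & T_{\tau\cB,\tau\cA}=J_{\tau\cB}\circ G_{\tau\cA},\\
\text{PRS:}\quad & R_{\tau\cB,\tau\cA}=R_{\tau\cB}\circ R_{\tau\cA}, &
\text{DRS:}\quad & S_{\tau\cB,\tau\cA}=\tfrac12(\Id+R_{\tau\cB,\tau\cA}),
\end{align*}
or one of the operators obtained by exchanging $\cA$ and $\cB$. The fixed
points of EA and FBS are the solutions to \eqref{e:eq}. Those of PRS and
DRS are mapped to solutions by the resolvent applied first
\cite[Proposition~26.1]{BC}. By the Banach-Picard theorem, a Lipschitz
constant $\omega<1$ for $\Phi$ is a linear convergence rate for the method.

\subsection{State-of-the-art on proofs of the rates}

The constants of FBS and PRS for cocoercive equations follow at once from
Lemma~\ref{l:one}, and we claim no simplification there. The work lies in
the other constants.

For EA, the proof in \cite{BP} for cocoercive equations mixes the two
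hypotheses on $\cA$ with a free weight, applies Young's inequality with a
second free weight, and tunes both. For gradients it starts again,
subtracting a quadratic from $f+g$ and applying the Baillon-Haddad theorem
to the remainder; see also \cite{THG}.

For DRS, the constant involving the cocoercivity of $\cB$ is
\cite[Theorem~5.6]{Gis}. It rests on a theory of negatively averaged
operators, through six propositions
\cite[Propositions~3.9, 3.12, and 5.2--5.5]{Gis} and their supporting
lemmas. Moursi and Vandenberghe shorten other proofs of \cite{Gis}, but for
this constant they invoke \cite[Proposition~5.5]{Gis}; see
\cite[Corollary~3.2]{MV}. The exact constant under the hypotheses of
\cite[Theorem~5.6]{Gis} is found in \cite[Theorem~4.1]{RTBG}, with five
cases and computer-discovered sums of squares.

For PRS with gradients, the proof in \cite{GB} represents the proximity
operator as the gradient of a Fenchel conjugate and uses the duality
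between smoothness and strong convexity.

Scaled relative graphs \cite{RHY,LYR} give geometric proofs of estimates of
these kinds, once their calculus has been established. The recent papers
\cite{BR,BRT} obtain faster rates for modified Peaceman-Rachford schemes,
and they quote \cite[Theorem~5.6]{Gis} for the rate of DRS.

\section{Cocoercive equations}\label{s:coco}

\begin{problem}\label{pb:coco}
Let $\alpha>0$, $\beta>0$, and $\rho\in\left]0,\alpha^{-1}\right]$. Solve
\eqref{e:eq}, where $\cA\colon\HH\to\HH$ is $\alpha$-cocoercive and
$\rho$-strongly monotone, and $\cB\colon\HH\to\HH$ is $\beta$-cocoercive.
\end{problem}

Here is the first part of the theorem \cite[Proposition~3]{BP}. In each
item, $\tau^*$ minimizes the constant over the stated range of step-sizes.

\begin{proposition}\label{p:coco}
Consider Problem~\ref{pb:coco}.
\begin{enumerate}
\item For $0<\tau<2\alpha\beta/(\alpha+\beta)$, $G_{\tau(\cA+\cB)}$ is
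Lipschitz continuous with constant
\[
\omega_G(\tau)=\sqrt{1-\frac{2\tau\rho}{\alpha(2\beta-\tau)}
\big(2\alpha\beta-\tau(\alpha+\beta)\big)}.
\]
Moreover,
\[
\tau^*=\frac{2\alpha\beta}{\sqrt{\alpha+\beta}\,(\sqrt{\alpha+\beta}+\sqrt\beta)},
\qquad
\omega_G(\tau^*)=\sqrt{1-\frac{4\rho\alpha\beta}{(\sqrt{\alpha+\beta}+\sqrt\beta)^2}}.
\]
\item For $0<\tau<2\alpha$, $T_{\tau\cB,\tau\cA}$ is Lipschitz continuous
with constant
\[
\omega_{T_1}(\tau)=\sqrt{1-\tau\rho(2-\tau/\alpha)};
\qquad \tau^*=\alpha,\qquad \omega_{T_1}(\tau^*)=\sqrt{1-\alpha\rho}.
\]
\item For $0<\tau\le2\beta$, $T_{\tau\cA,\tau\cB}$ is Lipschitz continuous
with constant
\[
\omega_{T_2}(\tau)=\frac1{1+\tau\rho};
\qquad \tau^*=2\beta,\qquad \omega_{T_2}(\tau^*)=\frac1{1+2\beta\rho}.
\]
\item For $\tau>0$, $R_{\tau\cB,\tau\cA}$ and $R_{\tau\cA,\tau\cB}$ are
Lipschitz continuous with constant
\[
\omega_R(\tau)=\sqrt{\frac{\alpha-2\tau\rho\alpha+\tau^2\rho}
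{\alpha+2\tau\rho\alpha+\tau^2\rho}};
\qquad \tau^*=\sqrt{\frac\alpha\rho},\qquad
\omega_R(\tau^*)=\sqrt{\frac{1-\sqrt{\alpha\rho}}{1+\sqrt{\alpha\rho}}}.
\]
\item For $\tau>0$, $S_{\tau\cB,\tau\cA}$ and $S_{\tau\cA,\tau\cB}$ are
Lipschitz continuous with constant
\[
\omega_S(\tau)=\min\left\{\frac{1+\omega_R(\tau)}2,\
\frac{\beta+\tau^2\rho}{\beta+\tau\beta\rho+\tau^2\rho}\right\}.
\]
Moreover,
\[
(\tau^*,\omega_S(\tau^*))=
\begin{cases}
\Big(\sqrt{\alpha/\rho},\
\frac{1+\sqrt{1-\alpha\rho}}{1+\sqrt{1-\alpha\rho}+\sqrt{\alpha\rho}}\Big),
&\text{if }\beta\le\frac{4\alpha}{(1+\sqrt{1-\alpha\rho})^2};\\[2mm]
\Big(\sqrt{\beta/\rho},\ \frac2{2+\sqrt{\beta\rho}}\Big),&\text{otherwise.}
\end{cases}
\]
\end{enumerate}
All these constants lie in $\left]0,1\right[$, except that $\omega_{T_1}$
and $\omega_R$ vanish when $\tau=\alpha=\rho^{-1}$.
\end{proposition}

Section~\ref{s:p1} contains the proof. The harmless exception in the last
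line is not recorded in \cite{BP}.

Item~1 comes from the decomposition \eqref{e:convex}. Convex combinations
of this type are familiar from the theory of averaged operators
\cite[Chapter~4]{BC}. The point here is to give $\cB$ the step $2\beta$,
which reduces the question to $\cA$ alone and leaves nothing to tune.

Item~5 comes from the identity \eqref{e:energy}, which underlies the firm
nonexpansiveness of DRS in Lions and Mercier \cite{LM} and in Eckstein and
Bertsekas \cite{EB}. We bound its right-hand side from below directly. The
resulting inequality \eqref{e:cs} says that DRS is the resolvent of a
strongly monotone operator, a fact that \cite[Section~3]{MV} deduces from
\cite{Gis}. Our use of Cauchy-Schwarz corresponds to the convexity
inequality inside \cite[Proposition~3.12]{Gis}. The rest of that route is
no longer needed: the averagedness constants of resolvents and
reflections, the composition rule, and the conversion back to a Lipschitz
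constant.

\begin{remark}\label{r:sharp}
Set $\theta=\tau/(2\beta)$ and $\sigma=\tau/(1-\theta)$. The proof of
item~1 gives the smaller constant
\[
\overline\omega_G(\tau)=\theta+(1-\theta)\,\omega_{T_1}(\sigma)<\omega_G(\tau),
\]
which we have not found stated elsewhere. It cannot be improved for any
admissible $\alpha,\beta,\rho,\tau$. Indeed, on $\HH=\mathbb{C}\simeq\RR^2$
let $\cA$ be multiplication by $\zeta=\rho+i\sqrt{\rho/\alpha-\rho^2}$.
Since $\operatorname{Re}\zeta=\rho=\alpha|\zeta|^2$, this operator is
$\rho$-strongly monotone and $\alpha$-cocoercive, and
$1-\sigma\zeta=\omega_{T_1}(\sigma)\xi$ for some $\xi$ with $|\xi|=1$. Let
$\cB$ be multiplication by $(1-\xi)/(2\beta)$, which is $\beta$-cocoercive
because $|1-\xi|^2=2\operatorname{Re}(1-\xi)$. By \eqref{e:convex},
$G_{\tau(\cA+\cB)}$ is multiplication by $\overline\omega_G(\tau)\xi$.
\end{remark}

\section{Smooth convex optimization}\label{s:opt}

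\begin{problem}\label{pb:opt}
Let $\alpha>0$, $\beta>0$, and $\rho\in\left]0,\alpha^{-1}\right]$.
Minimize $f+g$, where $f\colon\HH\to\RR$ is $\rho$-strongly convex with an
$\alpha^{-1}$-Lipschitz continuous gradient, and $g\colon\HH\to\RR$ is
convex with a $\beta^{-1}$-Lipschitz continuous gradient.
\end{problem}

The convexity of $g$ is left implicit in \cite[Problem~2]{BP}. It is
stated in \cite[Table~2]{BP} and used in the proof given there.

\subsection{Linear convergence rates}

Here is the second part of the theorem \cite[Proposition~5]{BP}, with the
same convention on $\tau^*$.

\begin{proposition}\label{p:opt}
Consider Problem~\ref{pb:opt}, and set $\cA=\nabla f$ and $\cB=\nabla g$.
\begin{enumerate}
\item For $0<\tau<2\alpha\beta/(\alpha+\beta)$, $G_{\tau(\cA+\cB)}$ is
Lipschitz continuous with constant
\[
r_G(\tau)=\max\{|1-\tau\rho|,|1-\tau L|\};
\qquad \tau^*=\frac2{L+\rho},\qquad r_G(\tau^*)=\frac{L-\rho}{L+\rho},
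\]
where $L=\alpha^{-1}+\beta^{-1}$.
\item For $0<\tau<2\alpha$, $T_{\tau\cB,\tau\cA}$ is Lipschitz continuous
with constant
\[
r_{T_1}(\tau)=\max\{|1-\tau\rho|,|1-\tau\alpha^{-1}|\};
\qquad \tau^*=\frac2{\alpha^{-1}+\rho},\qquad
r_{T_1}(\tau^*)=\frac{\alpha^{-1}-\rho}{\alpha^{-1}+\rho}.
\]
\item For $0<\tau\le2\beta$, $T_{\tau\cA,\tau\cB}$ is Lipschitz continuous
with constant
\[
r_{T_2}(\tau)=\frac1{1+\tau\rho};
\qquad \tau^*=2\beta,\qquad r_{T_2}(\tau^*)=\frac1{1+2\beta\rho}.
\]
\item For $\tau>0$, $R_{\tau\cB,\tau\cA}$ and $R_{\tau\cA,\tau\cB}$ are
Lipschitz continuous with constant
\[
r_R(\tau)=\max\left\{\frac{1-\tau\rho}{1+\tau\rho},\
\frac{\tau\alpha^{-1}-1}{\tau\alpha^{-1}+1}\right\};
\qquad \tau^*=\sqrt{\frac\alpha\rho},\qquad
r_R(\tau^*)=\frac{1-\sqrt{\alpha\rho}}{1+\sqrt{\alpha\rho}}.
\]
\item For $\tau>0$, $S_{\tau\cB,\tau\cA}$ and $S_{\tau\cA,\tau\cB}$ are
Lipschitz continuous with constant
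\[
r_S(\tau)=\min\left\{\frac{1+r_R(\tau)}2,\
\frac{\beta+\tau^2\rho}{\beta+\tau\beta\rho+\tau^2\rho}\right\}.
\]
Moreover,
\[
(\tau^*,r_S(\tau^*))=
\begin{cases}
\Big(\sqrt{\alpha/\rho},\ \frac1{1+\sqrt{\alpha\rho}}\Big),
&\text{if }\beta\le4\alpha;\\[2mm]
\Big(\sqrt{\beta/\rho},\ \frac2{2+\sqrt{\beta\rho}}\Big),&\text{otherwise.}
\end{cases}
\]
\end{enumerate}
All these constants lie in $\left]0,1\right[$, except that $r_{T_1}$ and
$r_R$ vanish when $\tau=\alpha=\rho^{-1}$.
\end{proposition}

Section~\ref{s:p2} contains the proof. Only the constants of $G_{\tau\cA}$
and $R_{\tau\cA}$ differ from those of Section~\ref{s:coco}, and each takes
one line from Lemma~\ref{l:grad}. We apply that lemma on an interval
adapted to the desired constant, which may be larger than
$[\rho,\alpha^{-1}]$. This avoids distinguishing the two branches of each
maximum. It is an algebraic counterpart of the enclosing disks used in
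\cite{RHY}.

\subsection{Comparison of algorithms}

The efficiency regions of \cite{BP} follow quickly. As in that paper, we
rescale so that $\alpha=1$, we assume $\rho<1$, and we write
$r_G^*,r_{T_1}^*,r_{T_2}^*,r_R^*,r_S^*$ for the minimal constants in
Proposition~\ref{p:opt}.

\begin{proposition}\label{p:comp}
We have $r_G^*>r_{T_1}^*>r_R^*$. In addition:
\begin{enumerate}
\item $r_{T_2}^*\le\min\{r_R^*,r_S^*\}$ if and only if
$\beta\sqrt\rho\,(1-\sqrt\rho)\ge1$ and $16\beta\rho\ge1$.
\item $r_S^*<\min\{r_R^*,r_{T_2}^*\}$ if and only if
$\sqrt\beta\,(1-\sqrt\rho)>4$ and $16\beta\rho<1$.
\end{enumerate}
Outside these two regions, $r_R^*\le\min\{r_{T_2}^*,r_S^*\}$.
\end{proposition}

\begin{proof}
The decreasing map $r\mapsto(r^{-1}-1)/(2\sqrt\rho)$ sends
$r_G^*,r_{T_1}^*,r_R^*,r_{T_2}^*,r_S^*$ to
\[
\frac{\sqrt\rho}{1+\beta^{-1}-\rho},\qquad
\frac{\sqrt\rho}{1-\rho},\qquad
\frac{1+\sqrt\rho}{1-\rho}=\frac1{1-\sqrt\rho},\qquad
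\beta\sqrt\rho,\qquad
\max\Big\{\frac12,\frac{\sqrt\beta}4\Big\}.
\]
The first three numbers increase strictly, and the third exceeds $1/2$. The
best rate therefore corresponds to the largest of $1/(1-\sqrt\rho)$,
$\beta\sqrt\rho$, and $\sqrt\beta/4$, which gives the stated conditions.
\end{proof}

Solved for $\rho$, these are the regions of \cite[Proposition~7]{BP}. At
the point $(\beta,\rho)=(4,1/4)$, which is assigned to PRS there, we have
$r_{T_2}^*=r_R^*$.

\section{Proof of Proposition~\ref{p:coco}}\label{s:p1}

By Lemma~\ref{l:one} with $(\eta,\mu)=(\beta,0)$, the operators
$J_{\tau\cB}$ and $R_{\tau\cB}$ are nonexpansive, and so is $G_{\tau\cB}$
for $\tau\le2\beta$.

\medskip
\noindent\textbf{Items 2, 3, and 4} -- Each operator is the composition of
one of these nonexpansive maps with $G_{\tau\cA}$, $J_{\tau\cA}$, or
$R_{\tau\cA}$. Apply Lemma~\ref{l:one} to $\cA$ with
$(\eta,\mu)=(\alpha,\rho)$.

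\medskip
\noindent\textbf{Item 1} -- Set $\theta=\tau/(2\beta)$. The condition on
$\tau$ reads $\tau/(2\alpha)<1-\theta$, so that $0<\theta<1$ and
$\sigma:=\tau/(1-\theta)<2\alpha$. We have
\begin{equation}\label{e:convex}
G_{\tau(\cA+\cB)}=\theta\,G_{2\beta\cB}+(1-\theta)\,G_{\sigma\cA}.
\end{equation}
Hence $\theta+(1-\theta)\omega_{T_1}(\sigma)$ is a Lipschitz constant. By
strict convexity of the square,
\begin{equation}\label{e:jensen}
\big(\theta+(1-\theta)\omega_{T_1}(\sigma)\big)^2
<\theta+(1-\theta)\omega_{T_1}(\sigma)^2
=1-\tau\rho(2-\sigma/\alpha)=\omega_G(\tau)^2,
\end{equation}
where the last equality uses $\sigma=2\beta\tau/(2\beta-\tau)$.

\medskip
\noindent\textbf{Item 5} -- The constant $(1+\omega_R(\tau))/2$ follows
from item~4 and the triangle inequality. For the other one, let $(z,w)$ be
an increment of $S_{\tau\cB,\tau\cA}$. By \eqref{e:inc}, there are
increments $(u,a)$ of $\cA$ and $(v,b)$ of $\cB$ such that
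\[
z=u+\tau a,\qquad u-\tau a=v+\tau b,\qquad 2w=z+v-\tau b.
\]
Thus $w=u-\tau b=v+\tau a$ and $z-w=\tau(a+b)$, whence
\begin{equation}\label{e:energy}
\scal{w}{z-w}=\tau\scal{u-\tau b}{a}+\tau\scal{v+\tau a}{b}
=\tau\scal{u}{a}+\tau\scal{v}{b}.
\end{equation}
For $S_{\tau\cA,\tau\cB}$ the two increments exchange roles. This gives
$w=u+\tau b$ and the same value of $\scal{w}{z-w}$. For $\eta>0$, set
$\kappa_\eta=1/(\tau\rho)+\tau/\eta$. In both orders, the Cauchy-Schwarz
inequality in $\RR^2$, the hypotheses, and \eqref{e:energy} give
\begin{equation}\label{e:cs}
\|w\|^2\le(\|u\|+\tau\|b\|)^2
\le\kappa_\beta\big(\tau\rho\|u\|^2+\tau\beta\|b\|^2\big)
\le\kappa_\beta\scal{w}{z-w}.
\end{equation}
Therefore $(1+\kappa_\beta)\|w\|\le\kappa_\beta\|z\|$, and
$\kappa_\beta/(1+\kappa_\beta)
=(\beta+\tau^2\rho)/(\beta+\tau\beta\rho+\tau^2\rho)$.

\medskip
\noindent\textbf{Optimal step-sizes} -- All the Lipschitz estimates are now
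proved, and it remains to minimize functions of one real variable. The
function $\omega_{T_2}$ is decreasing, and
\begin{equation}\label{e:square}
\omega_{T_1}(\tau)^2=1-\alpha\rho+\rho(\tau-\alpha)^2/\alpha.
\end{equation}
This settles items 2 and 3. In item~1, the variable $t=1-\theta$ ranges
over $\left]\beta/(\alpha+\beta),1\right[$, and \eqref{e:jensen} becomes
\[
1-\omega_G(\tau)^2=\frac{4\beta\rho}{\alpha}
\Big(\alpha+2\beta-(\alpha+\beta)t-\frac\beta t\Big)
\le\frac{4\beta\rho}{\alpha}\big(\sqrt{\alpha+\beta}-\sqrt\beta\big)^2,
\]
with equality at $t=\sqrt{\beta/(\alpha+\beta)}$, by the
arithmetic-geometric mean inequality. The stated formulas follow from
$\tau=2\beta(1-t)$ and
$\sqrt{\alpha+\beta}-\sqrt\beta=\alpha/(\sqrt{\alpha+\beta}+\sqrt\beta)$.

Likewise, $\kappa_\eta$ attains its minimum $2/\sqrt{\eta\rho}$ at
$\tau=\sqrt{\eta/\rho}$. Since
$\omega_R^2=(\kappa_\alpha-2)/(\kappa_\alpha+2)$, this settles item~4. It
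also shows that the two terms of $\omega_S$ are minimal at
$\sqrt{\alpha/\rho}$ and $\sqrt{\beta/\rho}$, respectively. With
$s=\sqrt{\alpha\rho}$ and $c=\sqrt{1-\alpha\rho}$, their minima are
\[
\frac{1+s+c}{2(1+s)}=\frac1{1+s/(1+c)}
\qquad\text{and}\qquad\frac1{1+\sqrt{\beta\rho}/2},
\]
where we used $(1+s+c)^2=2(1+s)(1+c)$. The first is at most the second
exactly when $\beta\le4\alpha/(1+c)^2$.

Finally, \eqref{e:jensen} gives $\theta\le\omega_G^2<1$, and the numerator
of $\omega_R^2$ is $\alpha$ times the right-hand side of \eqref{e:square}.
The assertion on the range of the constants can now be read from their
formulas. \qed

\section{Proof of Proposition~\ref{p:opt}}\label{s:p2}

The increments $(u,a)$ of $\nabla f$ and $(v,b)$ of $\nabla g$ satisfy
\[
\rho\|u\|^2\le\scal{u}{a}\le\alpha^{-1}\|u\|^2
\qquad\text{and}\qquad
0\le\scal{v}{b}\le\beta^{-1}\|v\|^2.
\]
By Lemma~\ref{l:grad} with $\lambda=0$, $\nabla f$ is $\alpha$-cocoercive
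and $\nabla g$ is $\beta$-cocoercive. Thus Section~\ref{s:p1} applies, and
it gives item~3 and the second constant in item~5. Applied to $\tau f$,
Lemma~\ref{l:grad} also gives
\begin{equation}\label{e:sector}
\scal{\tau a-\lambda u}{\tau a-\Lambda u}\le0
\qquad\text{whenever}\qquad
[\tau\rho,\tau\alpha^{-1}]\subset[\lambda,\Lambda].
\end{equation}

\medskip
\noindent\textbf{Item 2} -- Let $r=r_{T_1}(\tau)$. By definition,
$[\tau\rho,\tau\alpha^{-1}]\subset[1-r,1+r]$, so \eqref{e:sector} yields
\[
\|u-\tau a\|^2-r^2\|u\|^2=\scal{\tau a-(1-r)u}{\tau a-(1+r)u}\le0.
\]
Hence $G_{\tau\cA}$ is $r$-Lipschitz continuous, and so is
$J_{\tau\cB}\circ G_{\tau\cA}$.

\medskip
\noindent\textbf{Items 4 and 5} -- Let $r=r_R(\tau)$, which lies in
$\left[0,1\right[$ because $\rho\le\alpha^{-1}$. By definition,
$[\tau\rho,\tau\alpha^{-1}]\subset
\big[\frac{1-r}{1+r},\frac{1+r}{1-r}\big]$, so \eqref{e:sector} yields
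\[
\|u-\tau a\|^2-r^2\|u+\tau a\|^2
=(1-r^2)\Big\langle\tau a-\frac{1-r}{1+r}\,u\ \Big|\
\tau a-\frac{1+r}{1-r}\,u\Big\rangle\le0.
\]
Hence $R_{\tau\cA}$ is $r$-Lipschitz continuous, and so are its two
compositions with $R_{\tau\cB}$. Averaging with $\Id$ gives the first
constant in item~5.

\medskip
\noindent\textbf{Item 1} -- Since $\rho\le\alpha^{-1}$, we have
$r_{T_1}(\sigma)=\max\{1-\sigma\rho,\sigma\alpha^{-1}-1\}$. By
\eqref{e:convex}, $G_{\tau(\cA+\cB)}$ has the Lipschitz constant
\[
\theta+(1-\theta)\,r_{T_1}(\sigma)=\max\{1-\tau\rho,\ \tau L-1\}=r_G(\tau).
\]

\medskip
\noindent\textbf{Optimal step-sizes} -- Each of $r_G$, $r_{T_1}$, and $r_R$
is the maximum of a decreasing and an increasing function of $\tau$. The
two functions take the stated common value at the stated $\tau^*$, which is
admissible and is therefore the minimizer. The two terms of $r_S$ then have
the minima $1/(1+\sqrt{\alpha\rho})$ and $1/(1+\sqrt{\beta\rho}/2)$,
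attained at $\sqrt{\alpha/\rho}$ and $\sqrt{\beta/\rho}$. The first is at
most the second exactly when $\beta\le4\alpha$. Finally, the formulas show
that all the constants lie in $\left[0,1\right[$, and that only $r_{T_1}$
and $r_R$ can vanish, namely when $\tau\rho=\tau\alpha^{-1}=1$. \qed

\end{document}
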